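# Completeness of Composition among Pointwise Rules for Assembling Probability Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A compositional model computes a multidimensional density at a point from the values of low-dimensional marginals at that point, and the result needs no normalisation. We call any formula with these two features a *rule*. Precisely, a rule is a non-negative function of the marginal values that gives total mass one for every strictly positive input density, on all finite value sets with arbitrary positive reference weights. No algebraic form, continuity or measurability is assumed.

The *completeness problem* is to describe all rules. We prove that every rule in $n$ variables is a sum, with signs $\pm1$, of at most $(3n)^n$ *adaptive compositions* of the same marginals. Minus signs cannot be avoided. Three consequences follow. The rules that are Laurent polynomials, or positive combinations of real power products, form a simplex whose vertices are the classes of equivalent structures. A rule can always reproduce its input marginals only if they form a decomposable system. Finally, a rule projecting onto a given set of conditional independence statements exists exactly when, for strictly positive densities, the statements describe the compositional models of one structure.

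**Keywords:** Compositional model, completeness problem, non-trivial set, Bayesian network, marginal problem

## 1. Introduction

Probabilistic reasoning with many variables depends on building a large distribution from small pieces. A Markov network multiplies local factors and then divides by a normalising constant, which is a sum over the whole space. Bayesian networks and compositional models [3, 4] need no such constant. When marginals of one distribution are composed, the value of the model at a point is a ratio of products of their values at that point, and these ratios add up to one automatically. Approximations of this kind go back to Lewis [5].

Different sequences of marginals may lead to the same ratio. Kratochvíl [1] studied the corresponding equivalence of structures and proved that their *non-trivial sets* are invariant. The characterisation was completed in [2]. We therefore know which formulas composition produces, but not whether other formulas can do the same job. The familiar candidates fail: Kirkwood's superposition formula [6] has the wrong total mass, and Lancaster's additive formula [7] can be negative. One might still hope for a better construction using sums of terms, roots, minima or case distinctions.

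The *completeness problem* is to describe all functions of the marginal values at a point that always produce a probability density. We call such functions *rules*. Here "always" means for every strictly positive input density, on all finite value sets and with all positive reference weights.

The closest earlier converse results concern maximum likelihood. Geiger, Meek and Sturmfels [8] proved that a discrete Markov network has a rational maximum likelihood estimator exactly when it is decomposable. Huh [9] and Duarte, Marigliano and Sturmfels [10] described the form of all rational maximum likelihood estimators for discrete models. Those results allow rational functions of the whole table and fix the estimation principle. We allow arbitrary functions of the marginal values at a point and fix no estimation principle. In other directions, Studený and Haws [11] characterised the exponent vectors of Bayesian networks as the integer points of a polyhedron, and Malvestuto [12] studied arbitrarily parenthesised compositions.

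This paper makes two contributions. First, it solves the completeness problem (Theorem 3.5). Every rule is a signed sum of adaptive compositions, in which the next marginal is chosen at random according to the marginal values already seen. The number of terms is bounded in terms of the number of variables alone.

Second, it uses this result to characterise compositional models without reference to orderings or graphs. The classes of equivalent structures are exactly the rules that are power products (Theorem 3.9). Their independence models are, on positive densities, the only ones onto which a rule can project (Theorem 3.14).

## 2. Notation

Let $N$ be a set of $n$ variables. A variable $w$ is identified with the singleton $\{w\}$. The empty set of variables is allowed as the base of inductions.

A *frame* assigns to each $v\in N$ a finite non-empty set $\mathbf X_v$ and a weight function $\mu_v:\mathbf X_v\to(0,\infty)$. Integrals, densities and marginal densities $\pi^{\downarrow K}$ refer to these weights:
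$$\int f=\sum_x f(x)\prod_{v\in N}\mu_v(x_v).$$
With unit weights, a density is an ordinary discrete distribution. If the weights are lengths of intervals, it is a histogram. *Positive* always means strictly positive.

For densities $\pi$ and $\beta$ on two frames, $\pi\otimes\beta$ is their product, regarded as a density over the same set $N$. Each variable now takes a pair of values, and the weights multiply. We write $\pi^{\otimes k}$ for the product of $k$ copies. Conditional mutual information is additive over products, so an independence statement holds in $\pi\otimes\beta$ if and only if it holds in both factors.

We fix a *scheme* $\Delta$, which lists the available marginals. It is a family of non-empty subsets of $N$ that contains all singletons and is closed under taking non-empty subsets.

A *structure* over $\Delta$ is a sequence $\mathcal P=K_1,\dots,K_m$ of members of $\Delta$, called columns, whose union is $N$. As in [1], put
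$$S(K_i)=K_i\cap(K_1\cup\dots\cup K_{i-1}),\qquad R(K_i)=K_i\setminus S(K_i).$$
For a positive density $\pi$, the compositional model built from its marginals is
$$\pi^{\mathcal P}=\pi^{\downarrow K_1}\triangleright\dots\triangleright\pi^{\downarrow K_m}=\prod_{i=1}^m\frac{\pi^{\downarrow K_i}}{\pi^{\downarrow S(K_i)}}.$$
It is a density, and it satisfies $(\pi^{\mathcal P})^{\mathcal P}=\pi^{\mathcal P}$ and $(\pi\otimes\beta)^{\mathcal P}=\pi^{\mathcal P}\otimes\beta^{\mathcal P}$. All structures below are over $\Delta$.

### 2.1. Formulas and rules

Let $\Gamma=(0,\infty)^\Delta$, a group under coordinatewise multiplication. For $t\in\Gamma$ we set $t_\emptyset=1$. The *profile* of a positive density $\pi$ at a point $x$ is the vector $(\pi^{\downarrow K}(x_K))_{K\in\Delta}\in\Gamma$.

**Definition 2.1.** *A* formula *is any function $F:\Gamma\to\mathbb R$. Its value at the profile of $\pi$ at $x$ is denoted by $F[\pi](x)$. A formula is a* rule *if $F\ge0$ and $\int F[\pi]=1$ for every positive density $\pi$ on every frame.*

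Formulas and rules over $A\subseteq N$ are defined using the scheme $\{K\in\Delta:K\subseteq A\}$. The only rule over $\emptyset$ is the constant $1$.

**Example 2.2.** Every structure gives the rule
$$\Phi_{\mathcal P}(t)=\prod_i t_{K_i}/t_{S(K_i)},$$
and $\Phi_{\mathcal P}[\pi]=\pi^{\mathcal P}$. For three variables, the formulas of Kirkwood and Lancaster are
$$\frac{t_{12}t_{13}t_{23}}{t_1t_2t_3}\qquad\text{and}\qquad t_{12}t_3+t_{13}t_2+t_{23}t_1-2t_1t_2t_3 .$$
Neither of these two is a rule.

**Remark 2.3.** All formulas in Example 2.2 are *homogeneous*: for each $v$, multiplying all $t_K$ with $v\in K$ by a constant multiplies the formula by that constant. For a homogeneous formula the weights can be absorbed into the density, so it suffices to check the total mass with unit weights. We do not assume homogeneity.

### 2.2. Adaptive compositions

For $w\notin B$ with $B\cup w\in\Delta$, write $t_{w|B}=t_{B\cup w}/t_B$. Sums over $B$ are always restricted to such sets.

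**Definition 2.4.** *An* adaptive composition *is a formula*
$$G=\prod_{i=1}^n\ \sum_{B\subseteq\{v_1,\dots,v_{i-1}\}}\omega_{i,B}\;t_{v_i|B},$$
*where $v_1,\dots,v_n$ is an ordering of $N$, each $\omega_{i,B}$ is a non-negative formula over $\{v_1,\dots,v_{i-1}\}$, and $\sum_B\omega_{i,B}=1$ for every $i$.*

The density $G[\pi]$ describes a sampling procedure. At step $i$ we inspect the marginal densities at the values drawn so far, choose $B$ with probability $\omega_{i,B}$, and draw $v_i$ from $\pi(v_i|B)$.

Integrating out $v_n,\dots,v_1$ in turn shows that $G$ is a rule. Expanding the product expresses each value $G(t)$ as a convex combination of values $\Phi_{\mathcal P}(t)$. Hence
$$G\le\max_{\mathcal P}\Phi_{\mathcal P}.\tag{1}$$

### 2.3. Other preliminaries

We use a second system of coordinates $(z_T)_{T\in\Delta}$ on $\Gamma$, defined by
$$t_K=\prod_{\emptyset\ne T\subseteq K}z_T .$$
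By Möbius inversion, each $z_T$ is a product of integer powers of the $t_K$ with $K\subseteq T$.

Following [1], a set $T$ is *non-trivial* in $\mathcal P$ if $T\subseteq K_i$ and $T\cap R(K_i)\neq\emptyset$ for some $i$. Let $\mathcal N(\mathcal P)$ be the family of these sets.

**Lemma 2.5.** $\Phi_{\mathcal P}=\prod_{T\in\mathcal N(\mathcal P)}z_T$.

*Proof.* The ratio $t_{K_i}/t_{S(K_i)}$ is the product of $z_T$ over the subsets $T$ of $K_i$ that meet $R(K_i)$. A given $T$ occurs for at most one $i$, since $i$ must be the least index with $T\subseteq K_1\cup\dots\cup K_i$. □

**Remark 2.6.** Two structures induce the same independence model if and only if they have the same non-trivial sets ([1, Lemma 3.24] and [2]). Thus the distinct rules $\Phi_{\mathcal P}$ correspond to the classes of equivalent structures. Sums over $\mathcal P$ will run over one representative of each class. For Bayesian networks, the exponents in the coordinates $t$ and $z$ encode the standard imset [13] and the characteristic imset [14], respectively.

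**Definition 2.7.** *A variable $w$ is* terminal *in a formula $H$ if $H=\sum_B g_B\,t_{w|B}$ for some formulas $g_B$ over $N\setminus w$.*

Equivalently, $H$ is a linear form in the $t_K$ with $w\in K$ whenever the other coordinates $t_K$ are fixed.

For any formula $H$, let $H^{-w}$ be the formula over $N\setminus w$ obtained by substituting $t_{B\cup w}=t_B$ for all $B$. This is the same as putting $z_T=1$ for all $T\ni w$. Define
$$\rho_wH=t_w\,H^{-w}.$$

**Lemma 2.8.**

1. *The $\rho_w$ are commuting idempotent linear operators that preserve non-negativity. If $H$ is a rule, so are $H^{-w}$ and $\rho_wH$.*
2. *The variable $w$ is terminal in $\rho_wH$. Any other variable terminal in $H$ remains terminal in $H^{-w}$ and in $\rho_wH$.*
3. *If $w$ is terminal in $H$, then $\int H[\pi]=\int(\rho_wH)[\pi]$. If also $H\geq0$, then $H=H^{-w}\sum_B\omega_Bt_{w|B}$, where the $\omega_B$ are non-negative formulas over $N\setminus w$ with sum one.*

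*Proof.* The first assertion of 1 is clear in the coordinates $z$. The formula $H^{-w}$ evaluates $H$ on frames where $w$ has one value of weight one. Moreover,
$$\int(\rho_wH)[\pi]=\int H^{-w}[\pi^{\downarrow N\setminus w}].$$
This proves 1. Part 2 holds because, for $u\ne w$, the substitution turns $t_{u|B}$ into $t_{u|B\setminus w}$.

For 3, we have $H^{-w}=\sum_Bg_B$, and integrating $H[\pi]$ over $w$ gives $\sum_Bg_B[\pi^{\downarrow N\setminus w}]$. A linear form that is non-negative on the positive orthant has non-negative coefficients. We can therefore take $\omega_B=g_B/H^{-w}$ where the denominator is non-zero, and any fixed probability vector elsewhere. □

Finally, a *shift operator* is a finitely supported function $\sigma:\Gamma\to\mathbb R$, acting on formulas by
$$(\sigma H)(t)=\sum_\xi\sigma(\xi)H(\xi t).$$
Shift operators commute and are continuous under pointwise convergence. A monomial $\chi$ is multiplied by the number $\sum_\xi\sigma(\xi)\chi(\xi)$.

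We say that $\sigma$ *acts at $w$* if it is supported in the subgroup
$$\Gamma_w=\{\xi\in\Gamma:\xi_K=1\text{ whenever }w\notin K\}.$$
This subgroup rescales the coordinates $z_T$ with $w\in T$ freely and fixes all the others.

**Lemma 2.9.** *For each positive density $\beta$ there is a shift operator $\tau_\beta$ such that $(\tau_\beta H)[\pi]$ is obtained from $H[\pi\otimes\beta]$ by integrating out the $\beta$-components. It maps rules to rules, and $\tau_\beta\tau_{\beta'}=\tau_{\beta\otimes\beta'}$.*

*Proof.* Profiles multiply under $\otimes$. Let $\tau_\beta(\xi)$ be the total weight of the points at which $\beta$ has profile $\xi$. All the assertions follow. □

**Example 2.10.** Give every variable the values $\pm1$ with weights $\frac12$. For $T\in\Delta$ and $0<\theta<1$, let
$$\beta_{T,\theta}(y)=1+\theta\prod_{v\in T}y_v.$$
Its marginal on $K$ is given by the same expression if $T\subseteq K$, and equals $1$ otherwise. Its profiles therefore have $z_T=1\pm\theta$ and all other $z$-coordinates equal to one. The corresponding operator, denoted by $\tau_{T,\theta}$, averages the values of a formula at $(1+\theta)z_T$ and $(1-\theta)z_T$.

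## 3. Completeness problem

An adaptive composition has a terminal variable, namely the last one. A general rule need not have any. We shall show that it is nevertheless a signed sum of rules that do, and then proceed by induction. Until Theorem 3.5 we assume $n\ge1$. For operators indexed by variables, a set subscript denotes the product, as in $\rho_V=\prod_{w\in V}\rho_w$.

### 3.1. Characteristic properties of rules

#### 3.1.1. Vanishing differences

The first property uses only the total mass. We construct one table that has the same marginals under $2^n$ different systems of weights.

**Lemma 3.1.** *Let $F$ be a rule. For each $w\in N$, let $\sigma_w$ be a shift operator that acts at $w$ and annihilates all the monomials $t_{w|B}$. Then $\sigma_NF=0$.*

*Proof.* Fix $t\in\Gamma$. Choose a finite non-empty set $Y_w\subseteq\Gamma_w$ containing the support of $\sigma_w$. Write $\sigma_w=\nu_w^0-\nu_w^1$ with both $\nu_w^i$ positive on $Y_w$.

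For non-empty $K\notin\Delta$, extend the notation by $t_K=1$ and, for $w\in K$ and $\xi\in Y_w$, by $\xi_K=\xi_{\{w\}}$. By the assumption on $\sigma_w$, for every $K\ni w$ the number
$$m_{w,K}=\sum_{\xi\in Y_w}\nu^i_w(\xi)\,\xi_K$$
is the same for $i=0$ and $i=1$.

Let $\mathbf X_w=Y_w\cup\{\circ\}$, where $\circ$ is a new value. For $\varepsilon>0$, define two weight functions by $\mu_w^i=\varepsilon\nu_w^i$ on $Y_w$ and $\mu_w^i(\circ)=1$. For $K\subseteq N$, define $f_{w,K}$ on $\mathbf X_w$ by
$$\begin{aligned}
f_{w,K}(\xi)&=\xi_K, & f_{w,K}(\circ)&=-\varepsilon m_{w,K} &&\text{if } w\in K,\\
f_{w,K}(\xi)&=0, & f_{w,K}(\circ)&=1 &&\text{if } w\notin K.
\end{aligned}$$
Under either weight function, $f_{w,K}$ integrates to $0$ if $w\in K$ and to $1$ otherwise. Put
$$\pi(x)=\sum_{K\subseteq N}t_K\prod_{w\in N}f_{w,K}(x_w).$$

At a point $x$, let $A=\{w:x_w\ne\circ\}$. The terms with $K\not\supseteq A$ vanish. The term $K=A$ is positive and independent of $\varepsilon$, and the remaining terms are $O(\varepsilon)$. Hence we can fix $\varepsilon$ so that $\pi$ is positive.

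For each $i\in\{0,1\}^N$, consider the frame with weights $\mu_w^{i_w}$. In all these frames, and for every $A\subseteq N$,
$$\pi^{\downarrow A}(x_A)=\sum_{K\subseteq A}t_K\prod_{w\in A}f_{w,K}(x_w).$$
Taking $A=\emptyset$ shows that $\pi$ is a density in each frame. Its profiles do not depend on $i$. At a point $x=(\xi^w)_{w\in N}$ with no value $\circ$, only the term $K=A$ survives, so the profile is $t\prod_w\xi^w$.

Multiply the equation $\int F[\pi]=1$ for frame $i$ by $(-1)^{\sum_w i_w}$ and sum over $i$. Since $\mu_w^0-\mu_w^1$ equals $\varepsilon\sigma_w$ on $Y_w$ and vanishes at $\circ$,
$$0=\sum_xF[\pi](x)\prod_w(\mu_w^0-\mu_w^1)(x_w)=\varepsilon^n(\sigma_NF)(t).\qquad\square$$

**Corollary 3.2.** *Every $t\in\Gamma$ is a profile of a positive density. The set of rules is convex and is compact in the topology of pointwise convergence.*

*Proof.* For the first claim, use the construction above with $\sigma_w=0$ and with $Y_w$ consisting of the identity of $\Gamma$. If $t$ is a profile at a point of weight $a$, then $0\le F(t)\le1/a$ for every rule $F$. Each equation $\int F[\pi]=1$ is linear and involves finitely many values of $F$. The rules thus form a closed convex subset of a product of compact intervals. □

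#### 3.1.2. Terminal variables

The second property uses non-negativity as well. Let $\mathcal O(F)$ be the pointwise closure of the convex hull of the rules $\tau_\beta F$. All its members are rules.

**Lemma 3.3.** *Let $F$ be a rule. For all $V\subseteq N$ there are $F_V\in\mathcal O(F)$ and formulas $E_V$, with $E_\emptyset=F_\emptyset=F$, such that*

1. $0\le E_V\le F_V$;
2. *every $w\in V$ is terminal in $E_V$;*
3. $\sum_{V\subseteq N}(-1)^{|V|}E_V=0$.

*Proof.* For a finite set $\Theta\subset(0,1)$ and an integer $k\geq1$, put
$$\lambda_w=\prod_{\substack{T\in\Delta\\ w\in T}}\ \prod_{\theta\in\Theta}\Big(\frac1k\sum_{j=0}^{k-1}\tau_{T,\theta}^{\,j}\Big).$$
This operator acts at $w$ and is a convex combination of operators $\tau_\beta$. It fixes every square-free monomial in the coordinates $z$.

Direct the pairs $(\Theta,k)$ by inclusion and magnitude. By Corollary 3.2, there is a subnet along which $\lambda_VF$ converges for all $V$ simultaneously. Call the limits $F_V$. They belong to $\mathcal O(F)$.

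Suppose that $T$ meets $V$ and $\theta\in\Theta$. Telescoping one factor of $\lambda_V$ gives
$$(\tau_{T,\theta}-1)\lambda_VF=\tfrac1k\big(\tau_{T,\theta}^{\,k}H-H\big)$$
for some rule $H$. At each point, all rules have a common bound. Passing to the limit, we get $\tau_{T,\theta}F_V=F_V$ for every $\theta\in(0,1)$.

As a function of $z_T$, the formula $F_V$ therefore satisfies Jensen's equation $f(\frac{a+b}2)=\frac{f(a)+f(b)}2$ on $(0,\infty)$. A non-negative solution of this equation is affine [15]. Consequently,
$$F_V=\sum_\chi a_\chi\,\chi,\tag{2}$$
where $\chi$ runs over the square-free monomials in the $z_T$ with $T\cap V\neq\emptyset$, and the $a_\chi$ are formulas over $N\setminus V$. If $a+bz\ge0$ for all $z>0$, then $a,b\ge0$. Applying this one coordinate at a time shows that all $a_\chi\ge0$.

The square-free monomials in $\{z_T:w\in T\}$ are distinct characters of $\Gamma_w$, so they are linearly independent on $\Gamma_w$. Among them are the monomials
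$$t_{w|B}=\prod_{w\in T\subseteq B\cup w}z_T.$$
Hence there is a shift operator $\eta_w$ acting at $w$ that fixes every $t_{w|B}$ and annihilates the other square-free monomials in these coordinates. We choose it independently of $(\Theta,k)$.

Define $E_V=\eta_VF_V$. Each $\eta_w$ with $w\in V$ either keeps or deletes a term of (2). It keeps exactly those terms whose factor in the coordinates $\{z_T:w\in T\}$ is some $t_{w|B}$. This proves 1 and 2.

Finally, $1-\eta_w\lambda_w$ acts at $w$ and annihilates every $t_{w|B}$. By Lemma 3.1,
$$\sum_V(-1)^{|V|}\eta_V\lambda_VF=\prod_{w\in N}(1-\eta_w\lambda_w)F=0.$$
Taking the limit along the subnet gives 3. □

The formulas $E_V$ may have mass less than one. The next lemma restores the missing mass.

**Lemma 3.4.** *For every rule $F$ there are rules $H_{V,W}$, for $V,W\subseteq N$, such that $H_{\emptyset,\emptyset}=F$, all variables of $V\cup W$ are terminal in $H_{V,W}$, and*
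$$\sum_{V,W\subseteq N}(-1)^{|V|+|W|}H_{V,W}=0.$$

*Proof.* Put $H_V=E_V+\rho_V(F_V-E_V)$. By Lemmas 2.8 and 3.3, it is non-negative and every $w\in V$ is terminal in it. Repeated use of Lemma 2.8 gives $\int E_V[\pi]=\int(\rho_VE_V)[\pi]$. Hence
$$\int H_V[\pi]=\int(\rho_VF_V)[\pi]=1,$$
and $H_V$ is a rule. The formula $H_{V,W}=\rho_WH_V$ is then a rule with the required terminal variables.

Let $Q=\prod_{w\in N}(1-\rho_w)$. Since $Q\rho_V=0$ for $V\neq\emptyset$, and $H_\emptyset=E_\emptyset$, we have $QH_V=QE_V$ for all $V$. Applying $Q$ to part 3 of Lemma 3.3 gives $\sum_V(-1)^{|V|}QH_V=0$. Expanding $Q$ completes the proof. □

### 3.2. Representation of all rules

**Theorem 3.5.** *A non-negative formula $F$ in $n$ variables is a rule if and only if*
$$F=\varepsilon_1G_1+\dots+\varepsilon_sG_s,\qquad \varepsilon_j\in\{-1,1\},\qquad\sum_j\varepsilon_j=1,$$
*where $G_1,\dots,G_s$ are adaptive compositions over the same scheme. One can always take $s\le(3n)^n$.*

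*Proof.* Sufficiency holds because adaptive compositions are rules. We prove necessity by induction on $n$, with the convention $0^0=1$. The case $n=0$ is trivial.

Suppose that $k\ge1$ variables are terminal in a rule $H$. Apply Lemma 2.8 to them successively. This writes $H$ as a rule over the other $n-k$ variables, multiplied by $k$ factors of the kind in Definition 2.4. By induction, $H$ is a signed sum of at most $(3(n-k))^{n-k}$ adaptive compositions.

Lemma 3.4 expresses $F$ as a signed sum of the rules $H_{V,W}$ with $V\cup W\ne\emptyset$. There are $\binom nk3^k$ pairs with $|V\cup W|=k$. The total number of adaptive compositions is therefore at most
$$\sum_{k=1}^n\binom nk3^k\big(3(n-k)\big)^{n-k}\le3^n\sum_{k=0}^n\binom nk(n-1)^{n-k}=(3n)^n.$$
Integration gives $\sum_j\varepsilon_j=1$. □

Together with (1), the theorem gives a bound that is independent of the rule and of the numbers of values of the variables.

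**Corollary 3.6.** *Every rule satisfies $F\le(3n)^n\max_{\mathcal P}\Phi_{\mathcal P}$.*

**Example 3.7.** The minus signs are needed. Let $N=\{1,2,3\}$, and let $\Delta$ consist of the singletons and pairs. Put $y_{uv}=\min(z_{uv},1)$. For $\{u,v,w\}=N$, consider the adaptive composition
$$G_w=t_ut_v\Big(\frac{y_{uv}}2\,t_{w|u}+\frac{y_{uv}}2\,t_{w|v}+(1-y_{uv})\,t_w\Big).$$
Let $F=G_1+G_2+G_3-2t_1t_2t_3$. Then
$$\frac F{t_1t_2t_3}=1+\sum_{w}\frac{y_{uv}}2\,(z_{uw}+z_{vw}-2).$$
Replacing each $z$ by the corresponding $y$ does not increase the right-hand side, and turns it into
$$y_{12}y_{13}y_{23}+(1-y_{12})(1-y_{13})(1-y_{23})\ \ge\ 0.$$
Thus $F$ is a rule. Near independence it agrees to first order with Kirkwood's formula $t_1t_2t_3\,z_{12}z_{13}z_{23}$.

At most two pairs are non-trivial in a structure over $\Delta$. At the point with all $t_v=1$ and all $z_{uv}=\frac43$, we therefore have $\max_{\mathcal P}\Phi_{\mathcal P}=\frac{16}9$, whereas $F=2$. By (1), $F$ is not a mixture of adaptive compositions.

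Multiplying copies of $F$ on disjoint triples shows that the constant in Corollary 3.6 cannot be replaced by anything below $(9/8)^{\lfloor n/3\rfloor}$.

**Remark 3.8.** Inclusion–exclusion over terminal vertices is the device by which Robinson [16] counted acyclic directed graphs. The averaging in Lemma 3.3 comes from the usual proof of the Markov–Kakutani theorem [17]. Example 3.7 resembles the consistent classical processes without a causal order of Baumeler and Wolf [18], which arise in a different setting.

For the most common kinds of closed formulas, both adaptivity and minus signs disappear.

**Theorem 3.9.** *Let $F=\sum_ja_j\prod_{K\in\Delta}t_K^{c_j(K)}$ be a finite sum with distinct real exponent vectors and non-zero real coefficients. Suppose that all exponents are integers, or that all coefficients are positive. Then $F$ is a rule if and only if it is a convex combination of the $\Phi_{\mathcal P}$. The weight of each equivalence class is unique.*

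*In particular, a single product of real powers of marginals is a rule if and only if it equals some $\Phi_{\mathcal P}$.*

*Proof.* Sufficiency is clear, and uniqueness follows from the linear independence of distinct monomials.

Let $F$ be a rule and write $F=\sum_ja_jz^{e_j}$. Let $\Pi\subseteq[0,1]^\Delta$ be the convex hull of the indicator vectors of the families $\mathcal N(\mathcal P)$. We claim that every $e_j$ lies in $\Pi$. Otherwise there is a vector $\ell$ such that the numbers $\langle\ell,e_j\rangle$ are distinct and the largest of them exceeds $\max_{e\in\Pi}\langle\ell,e\rangle$. Put $z_T=\exp(r\ell_T)$ and let $r\to\infty$. By Lemma 2.5, $|F|/\max_{\mathcal P}\Phi_{\mathcal P}$ is unbounded, contrary to Corollary 3.6.

Suppose the exponents are integers. Then each $e_j$ is a vertex of the unit cube lying in $\Pi$, so it is the indicator of some $\mathcal N(\mathcal P)$. The formula $F$ is non-negative and affine in each $z_T$, so its coefficients are non-negative, as in (2). They sum to one by integration.

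Suppose instead that all $a_j>0$. The frame with one point and unit weights gives $\sum_ja_j=1$. Since $e_j\in\Pi$, the inequality between geometric and arithmetic means bounds $z^{e_j}$ by a convex combination of the $\Phi_{\mathcal P}$. Hence $F\le H$ for some convex combination $H$ of the $\Phi_{\mathcal P}$. Both are rules and every $t$ is a profile, so $F=H$. □

### 3.3. Repetition approach

The constant in Corollary 3.6 does not change when $\pi$ is replaced by $\pi^{\otimes k}$. Letting $k$ grow therefore gives sharp conclusions about arbitrary rules. A point in the frame of $\pi^{\otimes k}$ is a sequence of $k$ points of the original frame. Its empirical distribution is called its *type*. When speaking of types, we identify a density with the probability distribution it defines and measure distances in total variation.

First, no rule approximates such products at a better rate than the best structure. Here $D$ denotes the Kullback–Leibler divergence.

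**Corollary 3.10.** *For every positive density $\pi$ there is a constant $c$ such that, for all $k\geq1$ and all rules $F$,*
$$D\big(\pi^{\otimes k}\,\|\,F[\pi^{\otimes k}]\big)\ge k\min_{\mathcal P}D(\pi\,\|\,\pi^{\mathcal P})-c\sqrt k .$$

*Proof.* Let $L_{\mathcal P}=\log\big(\pi^{\otimes k}/(\pi^{\mathcal P})^{\otimes k}\big)$. By Corollary 3.6, the left-hand side is at least $\mathbb E\min_{\mathcal P}L_{\mathcal P}-n\log(3n)$, with expectation under $\pi^{\otimes k}$. Each of the finitely many $L_{\mathcal P}$ has mean $kD(\pi\|\pi^{\mathcal P})$ and standard deviation $O(\sqrt k)$. □

Call $\Delta$ *decomposable* if it consists of the non-empty subsets of the columns of a structure in which every non-empty $S(K_i)$ lies in an earlier column. Vorob'ev [19] showed that these are exactly the schemes for which all pairwise consistent marginals have a joint extension. In the next theorem an extension always exists, and the question is whether a rule can find one.

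**Theorem 3.11.** *A rule $F$ satisfying $F[\pi]^{\downarrow K}=\pi^{\downarrow K}$ for all positive $\pi$ and all $K\in\Delta$ exists if and only if $\Delta$ is decomposable.*

*Proof.* If $\mathcal P$ witnesses decomposability, induction on $i$ shows that $\pi^{\mathcal P}$ has marginal $\pi^{\downarrow K_i}$ on $K_i$. So $\Phi_{\mathcal P}$ has the required property.

Conversely, let $F$ have this property and take $\pi=\bigotimes_{T\in\Delta}\beta_{T,1/2}$. Suppose that every $\pi^{\mathcal P}$ differs from $\pi$ in some marginal from $\Delta$. For small $\delta>0$, consider the event that all $\Delta$-marginals of the type are within $\delta$ of those of $\pi$. By the law of large numbers, its probability tends to one under $F[\pi^{\otimes k}]$ and to zero under every $(\pi^{\mathcal P})^{\otimes k}$. This contradicts Corollary 3.6.

Thus some $\pi^{\mathcal P}$ has all the required marginals. By Lemma 2.5, $(\beta_{T,1/2})^{\mathcal P}$ is uniform unless $T\in\mathcal N(\mathcal P)$. Hence $\mathcal N(\mathcal P)=\Delta$. Every member of $\Delta$ then lies in a column. Each non-empty $S(K_i)$ is non-trivial, so it lies in a column $K_j$ and meets $R(K_j)$. This forces $j<i$. □

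We now turn to independence models. Let $\mathcal I$ be any set of conditional independence statements over $N$, and let $\mathcal M(\mathcal I)$ be the class of positive densities, on all frames, that satisfy them.

**Definition 3.12.** *A rule $F$* projects onto $\mathcal I$ *if $F[\pi]$ satisfies $\mathcal I$ for every positive $\pi$, and $F[\pi]=\pi$ for every $\pi\in\mathcal M(\mathcal I)$.*

Applied to a positive table of relative frequencies, such a rule is an explicit estimator that always obeys the model and leaves conforming data unchanged.

**Lemma 3.13.** *Let $F$ be a rule all of whose outputs satisfy $U\perp\!\!\!\perp U'\,|\,Z$. Let $\psi$ be a positive density and $c>0$. Suppose that, for every neighbourhood $O$ of $\psi$ and infinitely many $k$, there is a positive density $\beta$ such that, under $F[\psi^{\otimes k}\otimes\beta]$, the type of the first $k$ components lies in $O$ with probability at least $c$. Then $\psi$ satisfies $U\perp\!\!\!\perp U'\,|\,Z$.*

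*Proof.* Choose a closed neighbourhood $O$ of $\psi$ that contains no $\psi^{\mathcal P}$ different from $\psi$. For $k$ and $\beta$ as in the assumption, Corollary 3.6 gives
$$\varphi:=F[\psi^{\otimes k}\otimes\beta]\le(3n)^n\sum_{\mathcal P}(\psi^{\mathcal P})^{\otimes k}\otimes\beta^{\mathcal P}.$$
The terms with $\psi^{\mathcal P}\ne\psi$ give mass $o(1)$ to the types in $O$, uniformly in $\beta$. The other terms together are at most $C\,\psi^{\otimes k}\otimes\bar\beta$. Here $\bar\beta$ is the average of all the $\beta^{\mathcal P}$, and $C$ depends only on $\Delta$.

For large $k$, the function $\min(\varphi,\,C\,\psi^{\otimes k}\otimes\bar\beta)$ therefore has mass $a\ge c/2$. Normalising it gives a density $\varphi'$ with
$$a\varphi'\le\varphi,\qquad \varphi'\le C'\,\psi^{\otimes k}\otimes\bar\beta,\qquad C'=2C/c.\tag{3}$$

By the first inequality, $\varphi$ is a mixture in which $\varphi'$ has weight $a$. Conditioning on a binary variable increases conditional mutual information by at most $\log2$. Since $I_\varphi(U;U'|Z)=0$,
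$$I_{\varphi'}(U;U'|Z)\le(2/c)\log 2.\tag{4}$$

For $A\subseteq N$, let $X_A$ denote the first $k$ components of the variables in $A$. Let $Y$ denote the $\beta$-components of the variables in $Z$. Let $D_A$ be the divergence of the law of $(X_A,Y)$ under $\varphi'$ from its law under $\psi^{\otimes k}\otimes\bar\beta$. By (3), $0\le D_A\le\log C'$.

Let $L$ be the sum, over the first $k$ components, of
$$\log\frac{\psi^{\downarrow U\cup U'\cup Z}\,\psi^{\downarrow Z}}{\psi^{\downarrow U\cup Z}\,\psi^{\downarrow U'\cup Z}}.$$
Discarding the $\beta$-components of $U$ and $U'$, we obtain
$$\begin{aligned}
I_{\varphi'}(U;U'|Z)&\ge I_{\varphi'}(X_U;X_{U'}|X_Z,Y)\\
&=\mathbb E_{\varphi'}L+D_{U\cup U'\cup Z}+D_Z-D_{U\cup Z}-D_{U'\cup Z}\\
&\ge\mathbb E_{\varphi'}L-2\log C'.
\end{aligned}$$
Under $\psi^{\otimes k}$, the variable $L$ has mean $kI_\psi(U;U'|Z)$ and standard deviation $O(\sqrt k)$. By (3),
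$$\mathbb E_{\varphi'}L\ge kI_\psi(U;U'|Z)-O(\sqrt k).$$
This is compatible with (4) for infinitely many $k$ only if $I_\psi(U;U'|Z)=0$. □

**Theorem 3.14.** *A rule projecting onto $\mathcal I$ exists if and only if there is a structure $\mathcal P$ over $\Delta$ such that $\mathcal M(\mathcal I)$ consists exactly of the positive densities with $\pi=\pi^{\mathcal P}$.*

*Proof.* If such a structure exists, $\Phi_{\mathcal P}$ projects onto $\mathcal I$. We prove the converse by induction on $n$, the case $n=0$ being trivial. Let $F$ project onto $\mathcal I$, and write $\mathcal M=\mathcal M(\mathcal I)$.

For $w\in N$ and $B\subseteq N\setminus w$, consider two properties of $\pi\in\mathcal M$:

- (a) $\pi=\pi^{\downarrow N\setminus w}\cdot\pi(w|B)$.
- (b) $\pi^{\downarrow N\setminus w}\cdot\kappa\in\mathcal M$ for every positive conditional density $\kappa(w|B)$, on any finite weighted set of values of $w$.

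If a product of members of $\mathcal M$ has one of these properties, so does each factor. For each of the finitely many properties that fails somewhere in $\mathcal M$, choose a counterexample, and let $\pi_0\in\mathcal M$ be their product. (This use of products is as in [20].) Any of the properties that holds for $\pi_0$ then holds throughout $\mathcal M$. We look for a pair $(w,B)$ for which $\pi_0$ has both.

By Lemma 3.3, $F\le\sum_{V\ne\emptyset}E_V$. Each $E_V$ in this sum is a finite sum of terms $g\,t_{w|B}$, where $g\ge0$ is a formula over $N\setminus w$, $B\cup w\in\Delta$, and
$$g\,t_{w|B}\le F_V.\tag{5}$$
We have $F[\pi_0^{\otimes k}]=\pi_0^{\otimes k}$. Under this density, the type is within $k^{-1/3}$ of $\pi_0$ with probability tending to one. Hence one of the terms, evaluated at $\pi_0^{\otimes k}$, gives this event mass at least some $c>0$ for infinitely many $k$. Fix this term, together with its $V$, $w$ and $B$, and consider only these $k$.

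Put $\gamma_k=g[(\pi_0^{\downarrow N\setminus w})^{\otimes k}]$. By (5), its mass is at most one. It gives mass at least $c$ to the set $Y_k$ of sequences whose type is within $k^{-1/3}$ of $\pi_0^{\downarrow N\setminus w}$.

Let $\kappa(w|B)$ be as in (b), and put $\psi=\pi_0^{\downarrow N\setminus w}\cdot\kappa$. Our term evaluated at $\psi^{\otimes k}$ is $\gamma_k\cdot\kappa^{\otimes k}$. Given a sequence in $Y_k$, draw the $k$ values of $w$ independently from $\kappa$. By Chebyshev's inequality, the resulting type lies in any fixed neighbourhood of $\psi$ with probability $1-o(1)$, uniformly over $Y_k$.

First take $\kappa=\pi_0(w|B)$. Then $\gamma_k\cdot\kappa^{\otimes k}$ is also our term evaluated at $\pi_0^{\otimes k}$. If $\psi\ne\pi_0$, it would give mass $o(1)$ to the types within $k^{-1/3}$ of $\pi_0$, contrary to its choice. So $\psi=\pi_0$, which is (a).

Now take any $\kappa$ and any neighbourhood $O$ of $\psi$. By (5), $F_V[\psi^{\otimes k}]$ gives the types in $O$ mass greater than $c/2$ for large $k$. This mass is a linear function of finitely many values of $F_V$, and $F_V\in\mathcal O(F)$. Hence some $\tau_\beta F$ also gives mass greater than $c/2$. By Lemmas 2.9 and 3.13, $\psi$ satisfies every statement of $\mathcal I$. This is (b).

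Thus (a) and (b) hold throughout $\mathcal M$. Obtain $\mathcal I'$ by deleting $w$ from the statements of $\mathcal I$ and discarding those with an empty side. A density over $N\setminus w$ satisfies $\mathcal I'$ exactly when its extension by a one-valued variable $w$ satisfies $\mathcal I$. Therefore $F^{-w}$ projects onto $\mathcal I'$. By induction, $\mathcal M(\mathcal I')$ is described by a structure $\mathcal P'$.

Property (b) lets us pass within $\mathcal M$ both to and from a one-valued $w$. Together with (a), it shows that a positive $\pi$ belongs to $\mathcal M$ if and only if
$$\pi^{\downarrow N\setminus w}\in\mathcal M(\mathcal I')\qquad\text{and}\qquad\pi=\pi^{\downarrow N\setminus w}\triangleright\pi^{\downarrow B\cup w}.$$
The required structure is $\mathcal P'$ followed by the column $B\cup w$. □

**Remark 3.15.** The scheme may contain all non-empty subsets of $N$, and $\mathcal I$ may come from a Markov network, a chain graph or an ancestral graph. Since compositional models and Bayesian networks describe the same distributions [3], a projecting rule exists in these cases only when the positive part of the model is that of a Bayesian network. Unlike the decomposability theorem of [8], this assumes neither maximum likelihood nor rationality. It does assume one pointwise formula valid on all frames, so neither result contains the other.

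## 4. Conclusion

We have described all non-negative formulas that turn the marginal values at a point into a probability density, for every positive input on every finite weighted frame. Each is a signed sum of boundedly many adaptive compositions of the same marginals. The power products among them are precisely the classes of equivalent structures, with the non-trivial sets of [1] indexing the factors. On positive densities, the independence models of these classes are the only ones onto which a rule can project.

The proof uses compactness, so it does not compute the adaptive weights or show that they are smooth when the rule is. It does not cover formulas that sum intermediate results over other points, or formulas valid on only one frame. The best constant in Corollary 3.6 lies between $(9/8)^{\lfloor n/3\rfloor}$ and $(3n)^n$, and its order of growth remains open.
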